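# The Price of Monotonic Improvement in Risk-Averse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns on a real system can be asked to be cautious in two ways: to optimize a risk-averse objective, and never to deploy a policy worse than its previous one. We determine what it costs to ask for both. Consider $K$ episodes of an unknown MDP with $S$ states, $A$ actions and horizon $H$, starting from a baseline that can be improved locally. Either requirement alone is compatible with the usual normalized regret $\sqrt{SAHK}$. Together they are not. For the mean-volatility objective, the minimax regret of monotone learning is $SAH\sqrt K$, up to logarithms, once $K$ exceeds a polynomial threshold. The same holds for CVaR and for the optimized certainty equivalent of every smooth, strongly concave utility except the exponential one. The upper bound is attained by an algorithm that deploys Markov policies and approaches the global optimum without any coverage of it. For one-step problems we find the rate over the whole range of $K$. For mean-volatility it has three regimes: $\sqrt{AK}$, $A^{5/17}K^{10/17}$ and $A\sqrt K$.

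## 1 Introduction

An agent that learns on a live system, such as a trading desk, faces two risks. Its rewards are random, and its updates, being based on finite data, can make it worse. The first risk is handled by a risk-averse objective. The second is handled by *monotonic improvement*, the requirement behind conservative policy iteration (Kakade and Langford 2002) and TRPO (Schulman et al. 2015).

Bisi et al. (2019) combined the two. They introduced the mean-volatility objective and a trust-region method, TRVO, whose idealized updates never decrease it. They concluded that risk can be controlled without giving up the training and convergence properties of risk-neutral methods.

That guarantee assumes exact advantages and does not say where the iterates end up, so the underlying question remains. *Can a learner that sees only samples improve a risk-averse objective monotonically, and approach its global optimum as fast as a risk-neutral learner?*

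We show that it cannot, and we compute the loss. Let $D=SAH$. Up to logarithms, and for $K$ beyond a polynomial threshold, the minimax regret is as follows.

| Objective | No constraint | Never below the baseline | Monotone |
|---|---|---|---|
| Expected reward, exponential utility | $\sqrt{DK}$ | $\sqrt{DK}$ | $\sqrt{DK}$ |
| Mean-volatility, CVaR, other smooth utilities | $\sqrt{DK}$ | $\sqrt{DK}$ | $\boldsymbol{D\sqrt K}$ |

The main contribution is the last entry. Its lower bound applies to every learner, whatever its policy class or computing power. The cause is that a risk-averse agent loses by randomizing between good policies. It has to try them one after another, and each change must be an improvement large enough to be statistically certain.

The second contribution is the complete rate for one-step problems. It shows when the loss begins, and that the exponent of $K$ exceeds $1/2$ over a wide range.

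Section 2 defines the learning problem and Section 3 the risk measures. Section 4 gives the lower bound, Section 5 the matching algorithms, and Section 6 the earlier work. All proofs are in Appendix A.

## 2 Preliminaries

An episodic MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. There are $D=SAH$ triples $x=(h,s,a)$. At each triple, a reward in $[0,1]$ and a next state are drawn independently from unknown laws. We write $q_\pi(x)$ for the probability that policy $\pi$ visits $x$. The *mixture* $(1-w)\pi+w\pi'$ draws one of the two policies at the start of the episode, so $q$ is linear in mixtures.

Performance is measured by an objective $\eta(\pi)$, specified in Section 3. Let $\eta^*=\max_\pi\eta(\pi)$ and $\operatorname{gap}(\pi)=\eta^*-\eta(\pi)$. A learner receives a Markov baseline $\pi_0$ and deploys $\pi_1,\dots,\pi_K$, observing one trajectory from each. Its *regret* is $\sum_{k=1}^K\operatorname{gap}(\pi_k)$. Its run is *monotone* if

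$$\eta(\pi_0)\le\eta(\pi_1)\le\dots\le\eta(\pi_K),$$

and *conservative* if $\eta(\pi_k)\ge\eta(\pi_0)$ for all $k$. Neither definition allows any slack.

Some condition on the baseline is necessary. If it always plays the same action in a one-step problem, its data say nothing about the other actions, and no departure from it is safe. We use the *margin*

$$\max\{\eta(\pi)-\eta(\pi_0):\ q_\pi\le 2q_{\pi_0}\},$$

which is the best gain available in a trust region around the baseline. A positive margin does not require the baseline to visit the states or actions that an optimal policy uses.

Fix $\Delta>0$. Let $\mathsf R_{\rm mon}$ be the infimum of the numbers $R$ for which some learner does the following on every instance of margin at least $\Delta$: with probability at least $0.99$, its run is monotone and has regret at most $R$. Define $\mathsf R_{\rm con}$ in the same way for conservative runs, and $\mathsf R_{\rm free}$ with no constraint. Then $\mathsf R_{\rm free}\le\mathsf R_{\rm con}\le\mathsf R_{\rm mon}$.

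## 3 Risk Measures

As in Bisi et al. (2019), risk is measured on the per-step reward. We weight the $H$ steps equally instead of discounting them. For a concave utility $\varphi$, the *optimized certainty equivalent* (Ben-Tal and Teboulle 2007) is

$$\eta(\pi)=\max_{y\in[0,1]}\eta^y(\pi),\qquad \eta^y(\pi)=y+\frac1H\,\mathbb E_\pi\sum_{h=1}^H\varphi(R_h-y).\tag{1}$$

With this normalization, $\sqrt{DK}$ corresponds to the familiar total-reward rate $\sqrt{H^3SAK}$. We consider three types of utility.

- **Type E.** Here $\varphi(t)=t$, or $\varphi(t)=(1-e^{-\beta t})/\beta$ with $\beta>0$. The objective is an increasing bi-Lipschitz function of the linear criterion $\frac1H\mathbb E_\pi\sum_h\varphi(R_h)$.
- **Type S.** Here $\varphi\in C^2[-1,1]$, $\varphi(0)=0$, $\varphi'(0)=1$, $\varphi''<0$, and $\varphi$ is not of type E. We set $\kappa=2$.
- **Type C.** Here $\varphi(t)=\min\{t,0\}/\alpha$ with $0<\alpha<1$, which gives CVaR. We set $\kappa=1$.

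The type S utility $\varphi(t)=t-\lambda t^2$, with $\lambda>0$, gives the mean-volatility objective $\eta(\pi)=J_\pi-\lambda\nu_\pi^2$. Here $J_\pi$ and $\nu^2_\pi$ are the mean and variance of the per-step reward.

By (1), $\eta$ is convex in mixtures. For mean-volatility,

$$\eta((1-w)\pi+w\pi')=(1-w)\eta(\pi)+w\eta(\pi')-\lambda w(1-w)(J_\pi-J_{\pi'})^2.$$

For example, let $\lambda=1$. An action that pays $1/4$ surely and an action that pays a fair coin flip both have $\eta=1/4$. Their equal mixture has $\eta=1/4-1/64$. A risk-neutral learner can keep sampling two tied actions at no cost, but this learner cannot.

The exponent $\kappa$ measures the effect. Mixing policies whose optimal values of $y$ differ by $d$ can lose order $d^\kappa$.

## 4 The Cost of Monotonic Improvement

Define

$$\Phi_\kappa(n,K)=\max\Big\{\sqrt{nK},\ \min\big\{(nK^2)^{\frac{\kappa+3}{4\kappa+9}},\ n\sqrt K\big\}\Big\}.$$

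This function has three regimes.

| | Equal to $\sqrt{nK}$ for | Value in between | Equal to $n\sqrt K$ for |
|---|---|---|---|
| $\Phi_2$ | $K\le n^{7/3}$ | $n^{5/17}K^{10/17}$ | $K\ge n^8$ |
| $\Phi_1$ | $K\le n^{5/3}$ | $n^{4/13}K^{8/13}$ | $K\ge n^6$ |

**Theorem 1 (Lower bound).** *There are $c,\Delta_0>0$, depending only on $\varphi$, such that the following holds for $\Delta\le\Delta_0$.*

1. *Let $S\ge8$, $A\ge2$, $H\ge4\log_2S$ even, and $K\ge D$. Then $\mathsf R_{\rm free}\ge c\sqrt{DK}$. For types S and C, $\mathsf R_{\rm mon}\ge c\,\Phi_2(D,K)$, which equals $cD\sqrt K$ when $K\ge D^8$.*
2. *Let $S=H=1$, $A\ge10$ and $K\ge5A$. Then $\mathsf R_{\rm free}\ge c\sqrt{AK}$. For types S and C, $\mathsf R_{\rm mon}\ge c\,\Phi_\kappa(A,K)$.*

The idea is as follows. Take $n$ optimal actions, divided into $m$ groups whose optimal values of $y$ are about $1/m$ apart. To guarantee regret $R$, a learner must spend $T\approx nK^2/R^2$ episodes checking that none of them is slightly better than the rest.

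If it mixes the groups, it loses about $m^{-\kappa}$ per episode. If it visits them in turn, each move must gain at least the statistical error $\sqrt{m/T}$. Since all groups are tied, it can make $m$ such gains only by starting $m\sqrt{m/T}$ below the optimum. Balancing these costs gives $\Phi_\kappa$.

## 5 Monotone Risk-Averse Optimization

The lower bound also suggests an algorithm. The learner holds back part of the improvement it has certified, by keeping some weight on the baseline. It releases this reserve in small *rungs*, and each rung pays for one change of policy.

### 5.1 Markov decision processes

Algorithm 1 works with the empirical model. Its parameters are given in Appendix A.3.

> **Algorithm 1: Ladder Policy Elimination**
>
> **Input:** baseline $\pi_0$, margin $\Delta$, number of episodes $K$, confidence $\delta$.
>
> 1. Play $\pi_0$ and look for a certified better policy $\pi^+$. If there is none, keep $\pi_0$.
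> 2. Move part of the way to $\pi^+$ in small rungs. Add a little exploration at each rung, until every policy is coarsely estimated.
> 3. For $u=\Delta/40,\Delta/80,\dots$, while $u>u_{\min}$:
>    - Call a policy a *candidate* if it is within $2u$ of the empirical optimum.
>    - Select candidates that reach rarely visited triples, and then an experimental design over all candidates.
>    - Deploy them in turn. Mix each with enough of $\pi_0$ to place it on the next rung of a ladder that runs from gap $8u$ to gap $4u$.
> 4. Deploy the empirically optimal policy.

Each mixture is replaced, before deployment, by a Markov policy with the same empirical occupancy.

**Theorem 2 (Upper bound).** *Let $L=10\ln(2DK/\delta)$. On every MDP, with probability at least $1-\delta$, the run of Algorithm 1 is monotone. On the same event, if the margin is at least $\Delta$, its regret is at most*

$$C\,DL\sqrt K+\operatorname{poly}(D,L)/\Delta^4,$$

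*with constants depending only on $\varphi$. Variants of the algorithm have leading term $C\sqrt{DLK}$ in two cases: monotone runs for type E, and conservative runs for every type. All of them deploy only Markov policies.*

Theorems 1 and 2 together give the table in the introduction.

**Corollary 3 (Dichotomy).** *Let $S,A,H,\Delta$ be as in part 1 of Theorem 1, and let $K$ exceed a fixed polynomial in $D$ and $1/\Delta$. Then $\mathsf R_{\rm free}$ and $\mathsf R_{\rm con}$ are $\widetilde\Theta(\sqrt{DK})$ for every type, while*

$$\mathsf R_{\rm mon}=\begin{cases}\widetilde\Theta(\sqrt{DK})&\text{for type E},\\ \widetilde\Theta(D\sqrt K)&\text{for types S and C}.\end{cases}$$

Bisi et al. use the exponential utility as a comparison method, because it approximates mean-volatility for small risk aversion. By Corollary 3, it is the only risk-averse objective in our family for which monotonic improvement leaves the rate unchanged.

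### 5.2 One-step problems

When $S=H=1$, reward and return coincide, and the objectives include the classical mean-variance and CVaR criteria.

Algorithm 1 spends a rung on every policy it explores. For moderate $K$ this is wasteful, because actions with nearby optimal values of $y$ can share a rung. The difficulty is that a group of actions must be evaluated very precisely *before* it is deployed. We reach each new group from an old one by logarithmically many trust-region steps, passing through an action that the two groups share. Each step is evaluated by importance sampling from the step before.

**Theorem 4 (All regimes).** *Let $S=H=1$, $K\ge A$, and let $\varphi$ be of type S or C. There is a learner whose run, on every instance, is monotone with probability at least $1-\delta$. On the same event, if the margin is at least $\Delta$, its regret is $\widetilde O(\Phi_\kappa(A,K))$, with constants depending on $\varphi$ and $\Delta$. Regret $\widetilde O(\sqrt{AK})$ is achievable by monotone runs for type E and by conservative runs for every type.*

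Hence, under the conditions of part 2 of Theorem 1, $\mathsf R_{\rm mon}=\widetilde\Theta(\Phi_\kappa(A,K))$ in all three regimes.

## 6 Related Works

**Risk aversion.** Penalizing the variance of the per-step reward goes back at least to Filar, Kallenberg, and Lee (1989). Representation (1) is used for this objective by Zhang, Liu, and Whiteson (2021), and by Xia and Ma (2023), who find the global optimum of a known model. Bonetti, Bisi, and Restelli (2023) study reward-based CVaR.

Sani, Lazaric, and Munos (2012) observed that alternating between actions with different means creates variance. Their regret charges for variation across rounds. Ours charges only for the gap of each deployed policy, and it is of order $\sqrt K$ when monotonicity is dropped.

**Safe updates.** Monotonic improvement is studied by Kakade and Langford (2002), Pirotta et al. (2013), Schulman et al. (2015) and Papini, Pirotta, and Restelli (2022). These methods make local updates and do not explore strategically.

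Conservative exploration (Wu et al. 2016; Garcelon et al. 2020) compares performance with a fixed threshold instead. The closest result is that of Li et al. (2023). By mixing optimistic policies with the baseline, they obtain the optimal risk-neutral rate under a per-episode constraint with positive slack. Liu et al. (2024) bound the gap of every deployed policy by a decreasing function, which still allows performance to drop.

In classification, monotone learning curves can be obtained at essentially no cost (Bousquet et al. 2022). Chen (2021) proves a cost for bandits whose *actions* must be monotone, which is a different constraint. We know of no earlier separation between risk-averse and risk-neutral monotonic improvement.

**Borrowed tools.** We embed a bandit in an MDP as in Domingues et al. (2021). The upper bound uses the doubling schedule of Jaksch, Ortner, and Auer (2010), variance arguments in the style of Azar, Osband, and Munos (2017), and policy elimination with experimental design as in Zhang et al. (2022).

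## 7 Conclusions

Risk aversion and monotonic improvement can be combined with global optimality, but not at the risk-neutral rate. For mean-volatility, CVaR and every other smooth objective considered here except the exponential one, the combination costs a factor $\sqrt{SAH}$, up to logarithms. A practitioner can avoid this factor by using the exponential utility, or by requiring only that performance stay above the baseline.

The results concern finite episodic problems, and the algorithms are meant to establish rates. The additive term in Theorem 2 is large. Because of it, we match the intermediate regime only for one-step problems, and doing so for MDPs remains open.

## Appendix A Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\varphi$, and in Section A.4 also on $\Delta$.

### A.1 Lower bound

**Reduction to arms.** In a one-step problem, the *arms* $0,\dots,n$ are the actions, so $n=A-1$.

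For the MDP, use a waiting state, a binary tree of depth $d=\lfloor\log_2(S/4)\rfloor$ and three absorbing states. This takes at most $S$ states. The agent starts in the waiting state and must enter the tree at a step of its choice, no later than $\lfloor H/4\rfloor$. It then moves deterministically to a leaf of its choice. Surplus actions duplicate existing ones.

An arm is a triple consisting of an entry time, a leaf and an action at that leaf. Its *outcome* is a random absorbing state, reached by step $H/2$. Rewards have a fixed law $F_0$ during the first $H/2$ steps, and afterwards a fixed law $F_j$ in absorbing state $j$. There are $n+1=\lfloor H/4\rfloor2^dA$ arms, so $n\ge\max\{11,D/128\}$. Let arms $0$ and $1$ share their entry time and leaf.

In both cases, any policy, even a history-dependent one, amounts to a distribution $w$ on arms. Only the outcome of the pulled arm carries information about the instance. Moreover,

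$$\eta(w)=\max_y\sum_iw_i\psi_i(y),$$

where the *curve* $\psi_i(y)$ is $\eta^y$ of arm $i$. The baseline pulls arms $0$ and $1$ with equal probability, and it is a Markov policy. Put $b=2$ for the MDP and $b=\kappa$ for one-step problems.

**Lemma 5 (Hard arms).** *For types S and C there are an interval $I=[y_-,y_+]$ with $y_-<y_+$, numbers $v$ and $c_0>0$, and outcome laws $p_y$ ($y\in I$) and $p_{\rm bad}$ with the following properties.*

*(a) The curve of $p_y$ equals $v$ at $y$, and is at most $v-c|y'-y|^b$ at every $y'$. The curve of $p_{\rm bad}$ is maximized at $y_-$, with value $v-c_0$.*

*(b) For $0<\varepsilon\le c$ there are laws $p_y^\pm$ with $\mathrm{KL}(p_y\|p_y^\pm)\le C\varepsilon^2$ such that the following holds. Suppose all arms have laws from (a), and a set $G$ of non-bad arms is switched to the $+$ versions, or to the $-$ versions. Then the new objective satisfies*

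$$0.9\,\varepsilon\,w(G)\le\pm\big(\eta^\pm(w)-\eta(w)\big)\le1.1\,\varepsilon\,w(G).$$

**Proof.** Write $\chi_j(y)=y+\mathbb E_{F_j}\varphi(R-y)$. We first choose $F_0,\dots,F_3$ and $y^\circ\in(0,1)$ so that:

- each $\chi_j$ is $C^2$ with $\chi_j''\le-c$, and $\chi_0'(y^\circ)=0$;
- the points $(\chi_j(y^\circ),\chi_j'(y^\circ))$, $j=1,2,3$, are affinely independent, and their second coordinates take both signs.

For type S, we claim there are $t_1<0<t_2$ and $t_3$, spanning an interval of length less than $1$, such that the points $(\varphi(t_j),\varphi'(t_j))$ are affinely independent. Suppose not. Then for each $0<s<1/2$, the arc $\{(\varphi(t),\varphi'(t)):|t|<1-s\}$ lies on the line through its points at $\pm s$. These lines share an arc, so they coincide. Hence $\varphi'=1-\beta\varphi$ on $(-1,1)$, and $\varphi$ is of type E, a contradiction. Choose $y^\circ$ with all $y^\circ+t_j\in(0,1)$. Let $F_0$ and $F_j$ be the point masses at $y^\circ$ and $y^\circ+t_j$.

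For type C, take $y^\circ=\alpha$ and $F_0$ uniform. The functions $1$, $\mathbf 1\{r\le\alpha\}$ and $(\alpha-r)^+$ are linearly independent. Small continuous perturbations of the uniform density therefore move $(\chi(\alpha),\chi'(\alpha))$ in any chosen direction, which gives $F_1,F_2,F_3$.

An outcome law $p$ on $\{1,2,3\}$ has curve $\psi_p=(1-\zeta)\chi_0+\zeta\sum_jp_j\chi_j$. Here $\zeta=1/2$ in the MDP and $\zeta=1$ in a one-step problem. Some strictly positive $p^\circ$ has $\psi_{p^\circ}'(y^\circ)=0$. Let $v=\psi_{p^\circ}(y^\circ)$.

The affine map $p\mapsto(\psi_p(y),\psi_p'(y))$ is invertible for $y$ near $y^\circ$. Let $p_y$ be the preimage of $(v,0)$, and let $p_{\rm bad}$ be the preimage of $(v-c_0,0)$ at $y_-$. If $I\ni y^\circ$ and $c_0$ are small, their entries are bounded below. Strong concavity gives (a) with $b=2$.

For (b), choose a zero-sum vector $z$ with $\zeta\sum_jz_j\chi_j(y^\circ)=1$, and set $p_y^\pm=p_y\pm\varepsilon z$. The function $\zeta\sum_jz_j\chi_j$ lies in $[0.9,1.1]$ on an open interval $I'\ni y^\circ$, and we take $I\subset I'$. By concavity, every mixture of unperturbed curves is maximized in $I$. By strong concavity, the perturbation moves the maximizer by $O(\varepsilon)$, so it stays in $I'$. This proves (b).

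It remains to obtain $b=1$ for one-step CVaR. Take $I=[0.5,0.51]$. Let $p_y$ pay $0$ with probability $\alpha(1-\frac1{4y})$, and $y$ otherwise. Its curve has slope $1/(4y)$ to the left of $y$, slope $1-1/\alpha$ to the right, and maximum $v=1/4$. Let $p_{\rm bad}$ pay $0$ with probability $3\alpha/4$, and $1/2$ otherwise. Changing the probability of $0$ by $\mp2\alpha\varepsilon$ changes the curve at $y'$ by $\pm2\varepsilon\min\{y,y'\}$. All maximizers remain in $I$, so (a) and (b) hold. ∎

**Proof of Theorem 1.** Suppose a learner achieves the bound $R>0$ in the sense of Section 2. Fix $1\le m\le n$.

The *null instance* has groups $G_1,\dots,G_m$ of $\lfloor n/m\rfloor$ arms each, with arm $1$ in $G_1$. The arms of $G_j$ have law $p_{y_j}$, where $y_j=y_-+(j-1)|I|/m$. All other arms, including arm $0$, have law $p_{\rm bad}$. More than $n/2$ arms lie in groups. The optimal value is $v$. Arm $1$ witnesses a margin of $c_0/2$, so all sufficiently small perturbations have margin at least $\Delta_0=c_0/4$.

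Consider an $\varepsilon$-perturbation on a set $G$, and stop the run at the $N$-th pull of $G$ or at episode $K$. By the chain rule, the two laws of the stopped run have divergence at most $CN\varepsilon^2$. By Pinsker's inequality there is $c_1>0$ such that

$$N\varepsilon^2\le c_1\quad\Longrightarrow\quad\text{their total variation distance is at most }0.01.\tag{2}$$

We take $c_1$ small enough that every $\varepsilon\le\sqrt{c_1}$ is admissible in Lemma 5 and preserves the margin $\Delta_0$.

*Step 1: most arms are pulled often.* Put $\varepsilon=10R/K$. If $\varepsilon>\sqrt{c_1}$, then $R\ge cK$, which implies all the claims. Otherwise let $N=\lfloor c_1/\varepsilon^2\rfloor$, so that $N\ge cK^2/R^2$.

Raise a single grouped arm $i$ by $\varepsilon$. In that instance the regret is at least $\varepsilon(0.9K-1.1\sum_kw_{k,i})$, where $w_k$ is the policy of episode $k$. Regret at most $R$ therefore forces $\sum_kw_{k,i}\ge0.72K$. By Azuma's inequality and $K\ge50$, arm $i$ is pulled at least $K/2$ times with probability at least $0.98$.

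By (2), in the null instance arm $i$ is pulled at least $\min\{N,\lfloor K/2\rfloor\}$ times with probability at least $0.97$. There are at least five grouped arms and only $K$ pulls, so this minimum equals $N$, and $0.97\,nN/2\le K$. Hence $R\ge c\sqrt{nK}$.

This step did not use monotonicity. It also applies to type E, using the equivalent linear criterion and two outcomes that pay $0$ and $1$. Give arm $0$ success probability $1/4$ and every other arm $1/2$. This proves the bounds on $\mathsf R_{\rm free}$.

*Step 2: entering a group requires a definite gain.* From now on, assume that the learner is monotone and that $m\ge4$. Let $g_k$ be the gap of $w_k$ in the null instance. Put

$$T=nN,\qquad N'=\big\lceil N\lfloor n/m\rfloor/2\big\rceil\ge\frac T{4m},\qquad\varepsilon'=\sqrt{c_1/N'}.$$

Call $G_j$ *good* if it is pulled at least $N'$ times and the following holds for all episodes $k<l$ up to and including its $N'$-th pull:

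$$w_k(G_j)\le\tfrac14\ \text{ and }\ w_l(G_j)\ge\tfrac34\quad\Longrightarrow\quad g_k-g_l\ge0.4\,\varepsilon'.\tag{3}$$

By Step 1 and Markov's inequality, $G_j$ has fewer than $N'$ pulls with null probability at most $0.06$.

Now lower all of $G_j$ by $\varepsilon'$. For $k,l$ as in (3), Lemma 5 gives

$$\eta^-(w_l)\le v-g_l-0.675\,\varepsilon',\qquad\eta^-(w_k)\ge v-g_k-0.275\,\varepsilon'.$$

A violation of (3) is thus a violation of monotonicity in the lowered instance. By (2), it has null probability at most $0.02$. Each group is therefore good with probability at least $0.92$. By Markov's inequality, at least $3m/4$ groups are good with probability at least $0.68$.

*Step 3: mixing groups is expensive.* At any $y$, all arms outside the group nearest to $y$ have curve at most $v-cm^{-b}$. Hence

$$g_k\ge cm^{-b}\big(1-\max_jw_k(G_j)\big).$$

Call a pull of $G_j$ *stray* if $w_k(G_j)<3/4$ in that episode. The conditional probability of a stray pull in episode $k$ is at most $4(1-\max_jw_k(G_j))\le Cm^bg_k$.

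Count only the episodes with $g_1+\dots+g_k\le R$, a condition that is determined before the pull. By Markov's inequality, with probability at least $0.9$ these episodes contain at most $C_1m^bR$ stray pulls, for a constant $C_1$.

*Step 4: conclusion.* With positive null probability, the events of Steps 2 and 3 hold, the run is monotone, and its regret is at most $R$. Fix such a run.

If $C_1m^bR>mN'/8$, then $R\ge cT/m^b$. Otherwise at most $m/4$ groups have more than $N'/2$ stray pulls. So there are $r\ge m/2$ good groups, each with at least $N'/2$ non-stray pulls among its first $N'$. For each of them take the last such pull, and order these episodes as $k_1<\dots<k_r$.

The group pulled at $k_j$ has weight at least $3/4$ there, and weight at most $1/4$ at $k_{j-1}$. By (3), $g_{k_{j-1}}-g_{k_j}\ge0.4\varepsilon'$.

Let $j=\lceil r/2\rceil$. Then $g_{k_j}\ge0.4(r-j)\varepsilon'$ and $k_j\ge jN'/2$. By monotonicity, every earlier gap is at least $g_{k_j}$. Therefore $R\ge k_jg_{k_j}\ge cm^2\sqrt{N'}$. In either case,

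$$R\ge c\min\{T/m^b,\ m^{3/2}\sqrt T\},\qquad T\ge c\,nK^2/R^2.$$

Since $T$ does not depend on $m$, we may take $m=\min\{n,\lfloor T^{1/(2b+3)}\rfloor\}$. There are three cases.

- If this number is below $4$, then $T\le C$, so $R\ge cK$.
- If $m=n$, then $R\ge cn^{3/2}\sqrt T$, so $R\ge cn\sqrt K$.
- Otherwise $R\ge cT^{(b+3)/(2b+3)}$, so $R^{4b+9}\ge c(nK^2)^{b+3}$.

Together with Step 1, this gives $R\ge c\,\Phi_b(n,K)$. ∎

### A.2 Estimation

Rescale the objective and $\Delta$ so that $\eta^y(\pi)=\frac1H\mathbb E_\pi\sum_hf(y,R_h)$, where $f$ takes values in $[0,1]$ and is $1$-Lipschitz in $y$. For type E we use the equivalent linear criterion, so $f$ does not depend on $y$. We may assume $\Delta\le1$. From here on, a policy is a finite mixture of Markov policies.

Let $N(x)$ be the current number of visits to $x$, and let $N^+=\max\{N,1\}$. Hats refer to the empirical model, which is arbitrary at unvisited triples. We set $\hat\eta=\max_{y\in Y}\hat\eta^y$, where $Y=\{0,1/K,\dots,1\}$.

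Let $V_y$ be the true optimal value function for the rewards $f(y,R)/H$. At $x=(h,s,a)$, consider the random variable $f(y,R)/H+V_y(h+1,s')$, which lies in $[0,1]$. Define:

- $v_y(x)$, its variance;
- $\xi_y(x)$, its empirical mean minus its true mean;
- $d_y(x)\in[0,1]$, the value $V_y(h,s)$ minus its true mean.

Finally, put $\Gamma=8SH^2L$ and

$$U(\pi)=\sum_x\frac{q_\pi(x)}{N^+(x)},\quad \hat U(\pi)=\sum_x\frac{\hat q_\pi(x)}{N^+(x)},\quad W(\pi)=\max_{y\in Y}\sum_xq_\pi(x)\sqrt{\frac{L\,v_y(x)}{N^+(x)}}.$$

Both $U$ and $W$ can only decrease as data accumulate.

With probability at least $1-\delta$, the following hold before every episode $k$, for all $x$, $s'$ and $y\in Y$:

$$\Big(\sqrt{\hat P(s'|x)}-\sqrt{P(s'|x)}\Big)^2\le\frac L{N^+(x)},\qquad|\xi_y(x)|\le\sqrt{\frac{2Lv_y(x)}{N^+(x)}}+\frac L{N^+(x)},\tag{4}$$

$$N(x)\ge\tfrac12\sum_{j=1}^{k-1}q_{\pi_j}(x)-L.\tag{5}$$

The first inequality is Chernoff's bound, since relative entropy dominates squared Hellinger distance. The second is Bernstein's inequality. The third is Lemma F.4 of Dann, Lattimore, and Brunskill (2017), and it fails for a given $x$ with probability at most $e^{-L}$. A union bound over triples, next states, grid points and sample sizes gives the claim. We work on this event.

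By (5), $(2L+3)N^+(x)\ge1+\sum_{j<k}q_{\pi_j}(x)$. Writing $U_k$ for $U$ before episode $k$, we get

$$\sum_{k=1}^KU_k(\pi_k)\le2(2L+3)D\ln(1+K)\le DL^2.\tag{6}$$

We also need a variance bound. Under any policy, $Z_h=\sum_{i<h}f(y,R_i)/H+V_y(h,s_h)$ is a supermartingale in $[0,1]$. Hence $\mathbb E(1-Z_{h+1})^2\ge\mathbb E(1-Z_h)^2+\mathbb E\,v_y(x_h)$. Summing over $h$, and then using Cauchy–Schwarz, gives

$$\langle q_\pi,v_y\rangle\le1,\qquad W\le\sqrt{LU}.\tag{7}$$

**Lemma 6 (Comparison).** *For $g$ with values in $[0,1]$ and $0<\tau\le1$,*

$$|\langle\hat q_\pi-q_\pi,g\rangle|\le\tau\langle q_\pi,g\rangle+\Gamma U(\pi)/\tau.$$

*The same holds with $\hat q_\pi$ and $\hat U$ on the right. In particular, $\hat U\le2\Gamma U$ and $U\le2\Gamma\hat U$.*

**Proof.** By linearity we may assume that $\pi$ is Markov. By (4), entrywise,

$$|\hat P-P|\le\frac\tau{2H}\min\{P,\hat P\}+\frac{4HL}{\tau N^+}.$$

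Fix a step $h$. Let $a_t$ be the expectation of $g(x_h)$ when the transitions before step $t$ are the true ones and the later transitions are empirical. Then

$$|a_t-a_{t+1}|\le\frac\tau{2H}a_{t+1}+\frac{4SHL}\tau\,\mathbb E_\pi\frac1{N^+(x_t)}.$$

Iterating, and using $(1+\tau/2H)^H\le2$, gives $|a_1-a_h|\le\tau a_h+8SHL\,U(\pi)/\tau$. Now sum over $h$. The argument is symmetric in $P$ and $\hat P$. The last claim is the case $g=1/N^+$, $\tau=1$. ∎

For a mixture $\rho$, let $[\rho]$ be a Markov policy with the same occupancy in the current empirical model. It has the same $\hat\eta$ and $\hat U$ as $\rho$.

**Lemma 7 (Evaluation).** *For $0<\tau\le1/2$,*

$$|\hat\eta(\pi)-\eta(\pi)|\le\tau\operatorname{gap}(\pi)+3W(\pi)+3\Gamma U(\pi)/\tau,\tag{8}$$

$$|\eta([\rho])-\eta(\rho)|\le4\tau\operatorname{gap}(\rho)+4\Gamma\hat U(\rho)/\tau.\tag{9}$$

**Proof.** Write $V_y^1=V_y(1,s_1)$, which is at most $\eta^*$. Telescoping in each model gives

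$$\eta^y=V_y^1-\langle q,d_y\rangle,\qquad\hat\eta^y=V_y^1-\langle\hat q,d_y\rangle+\langle\hat q,\xi_y\rangle.$$

In particular, $\langle q,d_y\rangle\le\eta^*-\eta^y$. By Lemma 6 and (4), $\langle\hat q,|\xi_y|\rangle\le3W+(2L+\Gamma)U$. Thus for $y\in Y$,

$$|\hat\eta^y-\eta^y|\le\tau(\eta^*-\eta^y)+3W+(2L+\Gamma+\Gamma/\tau)U.$$

Both resulting bounds on $\hat\eta^y$ are increasing in $\eta^y$, so we may maximize over $y$. The grid costs at most $1/K\le U$. This proves (8).

For (9), note that $\operatorname{gap}(\pi)=\min_y\{\eta^*-V_y^1+\langle q_\pi,d_y\rangle\}$. Let $G$ be the same minimum with $\hat q_\rho$ in place of $q_\pi$, and let $e=\Gamma\hat U(\rho)/\tau$. By Lemma 6, both $\operatorname{gap}(\rho)$ and $\operatorname{gap}([\rho])$ lie within $\tau G+e$ of $G$. In particular $G\le2(\operatorname{gap}(\rho)+e)$, and (9) follows. ∎

A *probe* with weight $p$ runs for $n$ episodes, in batches. A batch ends when some count reaches a new power of two, so there are at most $B=\lceil DL\rceil$ batches. At the start of batch $i$, the probe finds a maximizer $\pi^i$ of $\hat U$ over a set of policies, which may change between batches. It then deploys $[\rho_i]$, for some mixture $\rho_i$ that gives $\pi^i$ weight at least $p$.

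**Lemma 8 (Probing).** *If $\pi$ belongs to the set in every batch, then after the probe $U(\pi)\le8\Gamma^2DL^2/(pn)$.*

**Proof.** By (6), some episode $k$ of the probe has $U_k(\pi_k)\le DL^2/n$. Within a batch $N^+$ at most doubles, so $U(\pi_k)\le2DL^2/n$ at the start of its batch $i$. At that time,

$$U(\pi)\le2\Gamma\hat U(\pi)\le2\Gamma\hat U(\pi^i)\le2\Gamma\hat U(\pi_k)/p\le4\Gamma^2U(\pi_k)/p.$$

The claim follows because $U(\pi)$ never increases. ∎

### A.3 Ladder Policy Elimination

**Proof of Theorem 2.** Let $\theta=1/(100B)$ for Algorithm 1, and $\theta=1/100$ for the two variants. Set

$$\Lambda=10^7\Gamma^2B^2,\qquad p_0=\frac{\Delta^2}{10^7\,\Gamma HB^2},\qquad u_0=\frac\Delta{40},\qquad u_{\min}=\sqrt{\frac{DL}{\theta^3K}}.$$

Episode counts are rounded up, and the algorithm stops once $K$ episodes have been used.

Call the data *$u$-accurate* if every policy satisfies

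$$W(\pi)\le\frac\theta6\max\{u,\operatorname{gap}(\pi)\},\qquad U(\pi)\le\frac1\Lambda\max\{u,\operatorname{gap}(\pi)\}.$$

This property persists as data accumulate. By (8) with $\tau=\theta$, it implies

$$|\hat\eta(\pi)-\eta(\pi)|\le2\theta\max\{u,\operatorname{gap}(\pi)\}.\tag{10}$$

*Line 1.* Play $\pi_0$ for $16\Gamma^3DL^2/p_0$ episodes. By (6), $U(\pi_0)\le p_0/(16\Gamma^3)$.

Let $\mathcal T=\{\pi:\hat U(\pi)\le p_0/(4\Gamma^2)\}$, a set closed under mixing. By Lemma 6 it contains every $\pi$ with $q_\pi\le2q_{\pi_0}$. Its members have $U\le p_0/(2\Gamma)$, and hence $\hat U\le p_0$ at all later times. By (7), and (8) with $\tau=\sqrt{p_0}$, their values are estimated to within $6\sqrt{p_0}\le\Delta/(1000B)$.

Let $\pi^+$ maximize $\hat\eta$ over $\mathcal T$. If $\hat\eta(\pi^+)<\hat\eta(\pi_0)+0.9\Delta$, then the margin is below $\Delta$, and we keep $\pi_0$ forever. Otherwise $\operatorname{gap}(\pi_0)\ge0.89\Delta\ge20u_0$.

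*Line 2.* For $i=1,\dots,B$, choose a mixture $\sigma_i$ of $\pi_0$ and $\pi^+$ with $\hat\eta(\sigma_i)=\hat\eta(\pi_0)+i\Delta/(2B)$. Probe the set of all policies, using $\rho_i=(1-p_0)\sigma_i+p_0\pi^i$.

We have $|\eta(\rho_i)-\eta(\sigma_i)|\le p_0$ and $\hat U(\rho_i)\le2p_0H$. By (9) with $\tau=\Delta/(100B)$, the deployed policy has value within $\Delta/(10B)$ of $\eta(\pi_0)+i\Delta/(2B)$. These values exceed $\eta(\pi_0)$ and increase with $i$. All the corresponding gaps exceed $\Delta/4>8u_0$.

By Lemma 8, $\operatorname{poly}(D,L)/\Delta^4$ episodes suffice to make $U\le u_0^2/\Lambda$ for all policies. By (7), the data are then $u_0$-accurate.

*Calibration.* Suppose the data are $u$-accurate, with $u\le u_0$. Let $\hat v=\max\hat\eta$. By (10), $|\hat v-\eta^*|\le2\theta u$. The candidates are the policies with $\hat\eta\ge\hat v-2u$. Again by (10), they include every policy of gap at most $u$, and all of them have gap at most $3u$.

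Let $\pi$ be a candidate and let $g\in[4u,8u]$. By (10), $\hat\eta(\pi_0)\le\hat v-19u$. Since $\hat\eta$ is convex and continuous in mixtures, some $w\le1/2$ satisfies

$$\hat\eta((1-w)\pi+w\pi_0)=\hat v-g.$$

Define $\operatorname{Cal}(\pi,g)=[(1-w)\pi+w\pi_0]$. By (10) its gap is at most $9u$, and therefore

$$|\operatorname{gap}(\operatorname{Cal}(\pi,g))-g|\le20\theta u.\tag{11}$$

*Line 3: monotonicity.* A phase at scale $u$ makes at most $2B$ deployments. The $i$-th is $\operatorname{Cal}(\pi,g_i)$ for some candidate $\pi$, where $g_i=8u-4ui/(2B+1)$. Consecutive targets differ by at least $u/B$, while the error in (11) is at most $u/(5B)$. So the gaps decrease and stay in $[4u,8u]$. The run is thus monotone within and across phases.

*Line 3: accuracy.* We show that a phase makes the data $u/2$-accurate. Only policies of gap below $u$ need attention, and they are always candidates. For them we need $U\le u/(2\Lambda)$ and $W\le\theta u/12$.

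First probe the candidates, deploying their calibrations, so that $p=1/2$. By Lemma 8, $\operatorname{poly}(D,L)/u$ episodes give the bound on $U$.

Then freeze the empirical model, and put $\epsilon=36\Gamma u/\Lambda$. By Lemma 6 with $\tau=1/2$, every policy of gap at most $9u$ satisfies, at every $x$,

$$q\le2\hat q+\epsilon,\qquad\hat q\le2q+\epsilon.\tag{12}$$

Choose $\mu$ in the convex hull of the candidates' empirical occupancies such that

$$\sum_x\frac{\hat q_\pi(x)+\epsilon}{\mu(x)+\epsilon}\le2D\quad\text{for every candidate }\pi.\tag{13}$$

Such a $\mu$ exists. By first-order optimality, the maximizer of $\sum_x\ln(\mu(x)+\epsilon)$ satisfies (13) even with $D$ on the right.

By Carathéodory's theorem, $\mu=\sum_ja_j\hat q_{\pi^{(j)}}$ is a convex combination of at most $D+1\le B$ candidates. Deploy the calibration of each $\pi^{(j)}$ for $a_jn$ episodes, where

$$n=10^5DL/(\theta u)^2+8L/\epsilon.$$

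By (12), the visit probabilities of $x$ in these episodes sum to at least $n(\mu(x)/4-\epsilon/2)$. On the set $X'=\{\mu\ge4\epsilon\}$, (5) then gives $N\ge n\mu/32\ge n(\mu+\epsilon)/40$.

For a candidate $\pi$, (12) and (13) give $\sum_xq_\pi/(\mu+\epsilon)\le4D$. Hence

$$\sum_{x\in X'}\frac{q_\pi(x)}{N^+(x)}\le\frac{160D}n,\qquad\sum_{x\notin X'}q_\pi(x)\le20D\epsilon.$$

By (7) and Cauchy–Schwarz, $W(\pi)\le\sqrt{160DL/n}+20\sqrt L\,D\epsilon\le\theta u/12$, as required.

*Line 4 and the regret.* At the end the data are $u$-accurate for some $u\le u_{\min}$. By (10), the empirical optimum has gap at most $4\theta u$. The previous gap was at least $8u$, so deploying it preserves monotonicity.

A phase at scale $u$ has regret $O(DL/(\theta^2u))+\operatorname{poly}(D,L)$, and there are at most $L$ phases. The total regret is therefore at most

$$\frac{\operatorname{poly}(D,L)}{\Delta^4}+O\Big(\frac{DL}{\theta^2u_{\min}}+\theta u_{\min}K\Big)=\frac{\operatorname{poly}(D,L)}{\Delta^4}+O\big(\sqrt{DLK/\theta}\big).\tag{14}$$

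With $\theta=1/(100B)$, the last term is $O(DL\sqrt K)$.

*Conservative variant.* Take $\theta=1/100$, and in line 3 deploy the candidates without calibration. Their gaps are at most $3u<\operatorname{gap}(\pi_0)$. The accuracy argument and (14) are unchanged.

*Type E variant.* Take $\theta=1/100$. Now $\eta$ and $\hat\eta$ are linear, so $\mu$ is the occupancy of a single candidate. Deploy it calibrated to $g=5u$.

For the preceding probe, calibrate the empirical optimum to $7.5u$ and to $6u$ at the start of the phase, obtaining policies $\sigma$ and $\sigma'$. By (11), $\eta(\sigma')-\eta(\sigma)\ge1.1u$. Use

$$\sigma_i=\Big(1-\frac i{B+1}\Big)\sigma+\frac i{B+1}\sigma',\qquad\rho_i=(1-p)\sigma_i+p\pi^i,\qquad p=\frac1{200B}.$$

By linearity, $|\eta(\rho_i)-\eta(\sigma_i)|\le8up$ and $\operatorname{gap}(\rho_i)\le8u$. The latter gives $\hat U(\rho_i)\le16\Gamma u/\Lambda$. By (9) with $\tau=p$, the value of $[\rho_i]$ is within $u/(4B)$ of $\eta(\sigma_i)$.

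Consecutive values $\eta(\sigma_i)$ differ by at least $u/(2B)$. The gaps of the probe therefore decrease and stay in $[5.5u,8u]$. The design that follows has gap in $[4.8u,5.2u]$. So the run is monotone. The probe still takes $\operatorname{poly}(D,L)/u$ episodes, and (14) applies. ∎

### A.4 One-step problems

**Proof of Theorem 4.** Write $n=A$, and normalize as in Section A.2. A policy is *evaluated to accuracy $e$* if we hold an estimate of its curve $y\mapsto\eta^y$ with uniform error at most $e$.

By Hoeffding's inequality on $Y$ and Lipschitz continuity, the following hold together with (5), with probability at least $1-\delta$.

- An arm pulled $N$ times is evaluated to accuracy $C\sqrt{L/N^+}$.
- Suppose a policy $\sigma$ is played for $N$ episodes, and a policy $\rho\le4\sigma$ was specified beforehand. Then importance sampling evaluates $\rho$ to accuracy $C\sqrt{L/N}$. We use at most $K$ such estimates.

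For each scale $u$ there is a grid $Y_u$ of at most $C_2u^{-1/\kappa}$ points on which every curve comes within $u/4$ of its maximum. For type C this holds because curves are Lipschitz. For type S, curves have bounded second derivative, and their derivative is nonnegative at $0$ and nonpositive at $1$, so it vanishes at the maximizer. Put

$$m_u=\min\{n,C_2u^{-1/\kappa}\},\qquad M_u=m_uL,\qquad e_u=\frac u{100M_u},\qquad T_u=\frac{n+m_u^3}{u^2}.$$

Note that $e_{2u}\le4e_u$. The phases have scales $u_0=\Delta/40,\,u_0/2,\dots$. The last scale $u_*$ is the first one with $uT_u\ge K\sqrt{n/T_u}$.

*Start.* Play $\pi_0$ for $\widetilde O(n+m_{u_*}^2)$ episodes. This evaluates $\pi_0$ to accuracy $\Delta/(1800M_{u_*})$. By (6) and Cauchy–Schwarz, it also evaluates all policies $\rho\le2\pi_0$ to accuracy $\Delta/100$. If none of them has estimated gain at least $0.9\Delta$, the margin is below $\Delta$ and we keep $\pi_0$.

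Otherwise $\operatorname{gap}(\pi_0)\ge0.88\Delta$. Take $\rho\le2\pi_0$ with estimated gain $\Delta/2$, and mix in the uniform policy with weight $\Delta/10$. The result improves on $\pi_0$ and has gap at least $\Delta/4>8u_0$. Play it for $\widetilde O(n)$ episodes, until every arm is evaluated to accuracy $e_{u_0}$. Declare all arms active, each forming its own group.

*Invariant.* At the start of the phase at scale $u$:

1. Some optimal arm is active, and all active arms are evaluated to accuracy $u/100$.
2. The active arms are partitioned into *old groups*, and the uniform policy on each is evaluated to accuracy $4e_u$.
3. Except in the first phase, every mixture within an old group has gap at most $2u$.

*New groups.* Let $\hat v$ be the largest estimated value of an active arm, fixed for the phase. Then $|\hat v-\eta^*|\le u/100$. Keep an arm active if its estimated curve is at least $\hat v-u/2$ at some $y\in Y_u$, and assign it to one such $y$.

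An optimal arm is kept. This gives at most $m_u$ new groups. Evaluating at the common $y$ shows that every mixture within a new group has gap at most $u$.

*Walks.* Treat the new groups in turn. For a group $G$, choose an arm $i\in G$ and let $G^-$ be its old group. The *walk* to $G$ has two legs. The first goes from the uniform policy on $G^-$ to arm $i$, and the second goes from arm $i$ to the uniform policy on $G$. A leg from $\rho$ to $\rho'$ consists of the policies

$$(1-\omega)\rho+\omega\rho',\qquad\omega=2^{-\lceil\log_2K\rceil},\dots,\tfrac14,\tfrac12,1.$$

Each of them is supported in $G^-$ or in $G$, so it has gap at most $2u$. This also holds in the first phase, where $G^-=\{i\}$. The walks of a phase contain at most $M_u$ policies in total.

We deploy each walk policy for $CL/e_u^2$ episodes, mixed with weight at most $1/2$ on $\pi_0$. The next policy of the leg is then at most four times the deployed one, so it is evaluated to accuracy $e_u$.

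The first policy of a leg is within total variation $1/K$ of a policy already evaluated to accuracy $4e_u$. We have $1/K\le e_u$, since that accuracy was reached within $K$ episodes. Thus every walk policy is evaluated to accuracy $5e_u$ before it is used.

*Rungs.* For the $t$-th walk policy of the phase, choose the weight $w$ on $\pi_0$ so that the mixture has estimated value $\hat v-7.5u+3ut/M_u$.

The estimated value is convex in $w$. It lies in $[\hat v-3u,\hat v+u]$ at $w=0$, and it is at most $\hat v-\Delta/2$ at $w=1$. So a solution exists with $w\le18u/\Delta\le1/2$.

The baseline then contributes at most $e_u$ to the estimation error, and the total error is at most $6e_u$. Consecutive targets differ by $300e_u$. Hence the true values increase, and all gaps lie in $[4u,8u]$.

*Sampling.* At the end of the walk to $G$, keep the last deployed policy for $CLT_u|G|/n$ further episodes. By (5), each arm of $G$ is then evaluated to accuracy $\sqrt{n/T_u}/200\le u/200$. This restores the invariant at scale $u/2$.

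After the last phase, deploy the best estimated active arm. Its gap is at most $\sqrt{n/T_{u_*}}\le u_*$, so the whole run is monotone.

*Regret.* A phase lasts $\widetilde O(T_u)$ episodes, so its regret is $\widetilde O(uT_u)$. The quantity $uT_u$ at least doubles from one phase to the next. Put $R=u_*T_{u_*}=(n+m_{u_*}^3)/u_*$. The start, the phases and, by the stopping rule, the final policy each contribute $\widetilde O(R)$.

If $u_*=u_0$, then $R=O(n)=O(\sqrt{nK})$. Otherwise the stopping rule failed at scale $2u_*$, so $R\le CK\sqrt{n/T_{u_*}}$. This gives $1/u_*=T_{u_*}/R\le CnK^2/R^3$.

If $m_{u_*}^3\le n$, then $R\le2n/u_*$, and hence $R\le C\sqrt{nK}$. If not, then both $R\le2n^3/u_*$ and $R\le Cu_*^{-1-3/\kappa}$ hold. These give

$$R\le Cn\sqrt K\qquad\text{and}\qquad R^{4\kappa+9}\le C(nK^2)^{\kappa+3}.$$

Thus $R\le C\,\Phi_\kappa(n,K)$.

For type E the curves do not depend on $y$, so there is only one new group and we take $m_u=1$. For conservative runs, omit the walks and rungs, deploy the uniform policy on each group directly, and take $T_u=n/u^2$. In both cases the same calculation gives regret $\widetilde O(\sqrt{nK})$. ∎
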